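# A short proof of strong convergence of the simultaneous cutter method to the minimal norm common fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana and Artsawang proved that a regularized simultaneous cutter method in a real Hilbert space converges strongly to the minimal norm common fixed point. They assume finitely many cutters $T_i$ with a common fixed point and with $T_i-I$ demi-closed at $0$, regular weights, relaxation parameters bounded away from $0$ and $2$, and shrinking factors $\delta_k\to1$ with $\sum_k(1-\delta_k)=+\infty$. We give a short, self-contained proof of this theorem, based on one inequality and one use of the weak compactness of a ball. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. It also allows $\delta_k=1$.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C25.

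*Key words and phrases.* cutter, common fixed point, minimal norm solution, Halpern iteration, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $T_1,\dots,T_m:\mathcal H\to\mathcal H$ are cutters whose common fixed point set $F:=\bigcap_{i=1}^m\operatorname{Fix}T_i$ is nonempty. The problem under study is

$$
\begin{array}{ll}\text{minimize}&\frac12\|x\|^2\\ \text{subject to}&x\in F.\end{array}\tag{1.1}
$$

The simultaneous cutter method moves the current point towards a weighted average of its images under the $T_i$. Under standard assumptions it converges weakly to some point of $F$, see [6, Section 5.8]. For a single nonexpansive operator, Boţ, Csetnek and Meier [5] obtained strong convergence to the minimal norm fixed point by shrinking the iterate before each Krasnosel'skiĭ–Mann step. Nimana and Artsawang [13] combined the two schemes into

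$$
y_k:=\delta_kx_k,\qquad x_{k+1}:=y_k+\lambda_k\Big(\sum_{i=1}^m\omega_i(y_k)T_iy_k-y_k\Big).\tag{1.2}
$$

Their main result [13, Theorem 3.2] is that $(x_k)_{k\ge1}$ converges strongly to the solution $x^*$ of (1.1), provided that the weights are regular, each $T_i-I$ is demi-closed at $0$, and the parameters satisfy Assumption 3.1 below. Their proof first bounds the iterates. It then treats two cases, according to whether $\|x_k-x^*\|$ is eventually nonincreasing, using lemmas of Xu [15] and Maingé [12].

Other proofs can be drawn from the literature on Halpern's iteration [9], since $(y_k)_{k\ge1}$ is a Halpern sequence with anchor $0$ (compare [7]). Saejung and Yotkaew [14] and He and Yang [10] placed the two cases inside general lemmas on real sequences. The closest argument to ours is that of Khatibzadeh and Mohebbi [11, Theorem 2.3] for strongly quasi-nonexpansive sequences of operators. They bound the iterates, use the Hadamard space form of the identity in (3.2) below, and verify the hypothesis of the Saejung–Yotkaew lemma along nested subsequences. For related results, see Aoyama and Iemoto [1] on parallel methods, and Barros, Guigues, Behling and Santos [2] on projection-type operators in $\mathbb R^n$.

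Another known device avoids Maingé's lemma by moving the residual, divided by the anchoring parameter, into the error term of Xu's lemma. One then bounds the iterates, shows that the upper limit of the error term is finite, passes to a subsequence attaining it, and applies the variational inequality that characterizes $x^*$. We recall this device from work on split feasibility and split fixed point problems by F. Wang, H.-K. Xu, Y. Yao and their coauthors, but cannot name its first source. Our proof shares with it the idea of keeping the residual and the error term together.

The contribution of this note is a proof in which these preparations become unnecessary. Put $a_k:=\|x_k-x^*\|^2$, fix $\eta>0$, and consider the inequality

$$
a_{k+1}-\eta\le\delta_k(a_k-\eta).
$$

We show that it can fail only if $\|y_k\|^2<\|x^*\|^2-\eta$ and $y_k$ is almost fixed by every $T_i$. Infinitely many failures would produce a common fixed point of smaller norm than $x^*$. So the inequality eventually holds at every step, and iterating it proves the theorem. The only points to which compactness is applied lie in a ball automatically, which is why no boundedness lemma is needed.

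Section 2 fixes the terminology. Section 3 contains the theorem and its proof. Section 4 recovers the application to convex feasibility problems, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, $I$ for the identity operator, and $\Delta_m:=\{v\in[0,1]^m:\sum_{i=1}^m v_i=1\}$.

**Definition 2.1.** An operator $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}T:=\{x:Tx=x\}\ne\emptyset$ is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$. Writing $z-Tx=(z-x)+(x-Tx)$ turns this inequality into

$$
\langle x-z,Tx-x\rangle\le-\|Tx-x\|^2.\tag{2.1}
$$

**Definition 2.2.** The operator $T-I$ is *demi-closed at $0$* if $u_k\rightharpoonup u$ and $Tu_k-u_k\to0$ together imply $Tu=u$.

**Definition 2.3.** Let $\rho>0$. A weight function $w=(\omega_1,\dots,\omega_m):\mathcal H\to\Delta_m$ is *$\rho$-regular* with respect to $\{T_i\}_{i=1}^m$ if each $x\in\mathcal H$ admits an index $j$ with

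$$
\omega_j(x)\|T_jx-x\|^2\ge\rho\max_{1\le i\le m}\|T_ix-x\|^2.
$$

The only outside results used in Section 3 are the following two textbook facts, see [4].

**Proposition 2.1.**

(i) *A nonempty closed convex subset of $\mathcal H$ has exactly one element of minimal norm.*

(ii) *Every sequence in a closed ball of $\mathcal H$ has a subsequence converging weakly to a point of that ball.*

## 3. The algorithm and its convergence

For completeness, we begin with the standard reason why $x^*$ is well defined, see [3, Proposition 2.6].

**Proposition 3.1.** *Problem (1.1) has exactly one solution $x^*$.*

*Proof.* For a cutter $T$, a point $z$ belongs to $\operatorname{Fix}T$ if and only if (2.1) holds for every $x\in\mathcal H$. For the "if" part, take $x=z$. For each $x$, condition (2.1) defines a closed convex set of points $z$. Hence $F$ is closed and convex, and Proposition 2.1(i) applies. □

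---

**Algorithm 1** (Nimana and Artsawang [13])

**Initialization:** Take $(\lambda_k)_{k\ge1}\subset(0,+\infty)$, $(\delta_k)_{k\ge1}\subset[0,1]$, a weight function $w:\mathcal H\to\Delta_m$ and any $x_1\in\mathcal H$.

**Iterative steps:** For $k=1,2,\dots$, compute $y_k$ and $x_{k+1}$ by (1.2).

---

**Assumption 3.1.**

(i) *There is $\varepsilon\in(0,1)$ such that $\varepsilon<\lambda_k<2-\varepsilon$ for all $k\ge1$.*

(ii) *$\delta_k\to1$ and $\sum_{k\ge1}(1-\delta_k)=+\infty$.*

**Remark 3.1.** The proof in [13] also requires $\delta_k<1$, see [13, Remark 3.1(ii)]. Apart from dropping this restriction, the next statement is exactly [13, Theorem 3.2].

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, that $w$ is $\rho$-regular with respect to $\{T_i\}_{i=1}^m$, and that every $T_i-I$ is demi-closed at $0$. Then every sequence $(x_k)_{k\ge1}$ produced by Algorithm 1 converges strongly to the solution $x^*$ of (1.1).*

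*Proof.* Put

$$
a_k:=\|x_k-x^*\|^2,\qquad r_k:=\sum_{i=1}^m\omega_i(y_k)\|T_iy_k-y_k\|^2 .
$$

By the convexity of $\|\cdot\|^2$, inequality (2.1) and $\lambda_k(2-\lambda_k)\ge\varepsilon^2$,

$$
a_{k+1}\le\sum_{i=1}^m\omega_i(y_k)\|y_k-x^*+\lambda_k(T_iy_k-y_k)\|^2\le\|y_k-x^*\|^2-\varepsilon^2r_k.\tag{3.1}
$$

Expanding the squares gives

$$
\|y_k-x^*\|^2=\delta_ka_k+(1-\delta_k)\big(\|x^*\|^2-\delta_k\|x_k\|^2\big).\tag{3.2}
$$

Fix $\eta>0$. Since $\delta_k\|x_k\|^2\ge\|y_k\|^2$, these two relations yield

$$
a_{k+1}-\eta\le\delta_k(a_k-\eta)+\underbrace{(1-\delta_k)\big(\|x^*\|^2-\eta-\|y_k\|^2\big)-\varepsilon^2r_k}_{=:\,e_k}.\tag{3.3}
$$

We claim that $e_k>0$ for only finitely many $k$. Indeed, $e_k>0$ forces

$$
\|y_k\|^2<\|x^*\|^2-\eta\qquad\text{and}\qquad\varepsilon^2r_k<(1-\delta_k)\|x^*\|^2.\tag{3.4}
$$

Suppose that there are infinitely many such indices. Along them $r_k\to0$, so $T_iy_k-y_k\to0$ for every $i$ by $\rho$-regularity. By Proposition 2.1(ii), a subsequence of these $y_k$ converges weakly to a point $z$ with $\|z\|^2\le\|x^*\|^2-\eta$. Demi-closedness gives $z\in F$, contradicting the minimality of $\|x^*\|$.

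Hence there is $K$ such that $a_{k+1}-\eta\le\delta_k(a_k-\eta)$ for all $k\ge K$. Iterating, we obtain

$$
a_{k+1}\le\eta+a_K\prod_{j=K}^k\delta_j\le\eta+a_K\exp\Big(-\sum_{j=K}^k(1-\delta_j)\Big)\qquad(k\ge K).
$$

The right-hand side tends to $\eta$ by Assumption 3.1(ii). Since $\eta>0$ was arbitrary, $a_k\to0$. □

**Remark 3.2.** The individual ingredients are known. The simplification lies in their arrangement in (3.3) and (3.4).

(i) Inequality (3.1) is the usual estimate for a simultaneous cutter step, see [13, (3.5)]. The counterpart of (3.2) is used in [11, (2.4)]. The last display is the elementary product estimate behind Xu's lemma [15].

(ii) The compactness step is the classical reasoning for exterior penalty methods, here with penalty $\varepsilon^2r_k/(1-\delta_k)$ when $\delta_k<1$. In continuous time, Cominetti, Peypouquet and Sorin [8] use a similar difference of squared norms to prove strong convergence of the Tikhonov-regularized subgradient flow.

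(iii) The essential point is to keep both negative terms in $e_k$. The term $-\|y_k\|^2$ replaces the boundedness lemma and the variational inequality for $x^*$. The term $-\varepsilon^2r_k$ replaces the analysis of the monotonicity of $(a_k)_{k\ge1}$, which is explicit in [13] and is contained in the Saejung–Yotkaew lemma in [11].

## 4. Application to convex feasibility problems

Let $f_1,\dots,f_m:\mathcal H\to\mathbb R$ be continuous convex functions whose sublevel sets $C_i:=\{x:f_i(x)\le0\}$ have a common point. Choose subgradients $s_i(x)\in\partial f_i(x)$. If $f_i(x)>0$, then $x$ does not minimize $f_i$, so $s_i(x)\ne0$. Thus the subgradient projection

$$
P_{f_i}x:=\begin{cases}x-\dfrac{f_i(x)}{\|s_i(x)\|^2}\,s_i(x)&\text{if }f_i(x)>0,\\[2mm] x&\text{otherwise}\end{cases}
$$

is well defined, and $\operatorname{Fix}P_{f_i}=C_i$. We recover [13, Corollary 4.1] by the standard verification, see [6, Section 4.2].

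**Corollary 4.1.** *Suppose that Assumption 3.1 holds, that $w$ is $\rho$-regular with respect to $\{P_{f_i}\}_{i=1}^m$, and that every $f_i$ is Lipschitz continuous on bounded sets. Then Algorithm 1 with $T_i=P_{f_i}$ converges strongly to the element of minimal norm in $\bigcap_{i=1}^mC_i$.*

*Proof.* If $f_i(x)>0$ and $z\in C_i$, the subgradient inequality gives

$$
\langle x-P_{f_i}x,z-P_{f_i}x\rangle=\frac{f_i(x)}{\|s_i(x)\|^2}\big(f_i(x)+\langle s_i(x),z-x\rangle\big)\le0 .
$$

If $f_i(x)\le0$, the left-hand side vanishes. So $P_{f_i}$ is a cutter.

Now let $u_k\rightharpoonup u$ and $P_{f_i}u_k-u_k\to0$. The sequence $(u_k)_{k\ge1}$ is bounded, so $(s_i(u_k))_{k\ge1}$ is bounded by the Lipschitz assumption. Therefore

$$
\max\{f_i(u_k),0\}=\|s_i(u_k)\|\,\|P_{f_i}u_k-u_k\|\to0 .
$$

A continuous convex function is weakly lower semicontinuous, so $f_i(u)\le0$. Thus $P_{f_i}-I$ is demi-closed at $0$, and Theorem 3.2 applies. □

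## 5. Conclusion

Under its original hypotheses, the strong convergence theorem of Nimana and Artsawang follows from inequality (3.3) and the weak compactness of a ball of radius less than $\|x^*\|$. The argument uses only two properties of $x^*$: it is a common fixed point, and no common fixed point has smaller norm. The restriction $\delta_k<1$ is not needed.

## References

[1] Aoyama, K.; Iemoto, S. Parallel methods for quasinonexpansive mappings in a Hilbert space. arXiv:2409.03242 (2024).

[2] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[3] Bauschke, H. H.; Combettes, P. L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** (2001), 248–264.

[4] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces* (2nd ed.). Springer, 2017.

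[5] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[6] Cegielski, A. *Iterative methods for fixed point problems in Hilbert spaces.* Springer, Heidelberg, 2012.

[7] Cheval, H.; Kohlenbach, U.; Leuştean, L. On modified Halpern and Tikhonov–Mann iterations. arXiv:2203.11003 (2022).

[8] Cominetti, R.; Peypouquet, J.; Sorin, S. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations* **245** (2008), 3753–3763.

[9] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[10] He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* (2013), Article ID 942315.

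[11] Khatibzadeh, H.; Mohebbi, V. On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979 (2016).

[12] Maingé, P. E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[13] Nimana, N.; Artsawang, N. A strongly convergent simultaneous cutter method for finding the minimal norm solution to common fixed point problem. *Carpathian J. Math.* **40** (2024), no. 1, 155–171.

[14] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[15] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
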